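\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cls}{C_{\mathrm{LS}}}
\newcommand{\Fi}{\mathcal{I}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\sg}[1]{\|#1\|_{\mathrm{SG}}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\law}{law}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{The Optimal Time Horizon of Score-Based\\ Diffusion Models with Prediction-Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A score-based generative model learns the score of a noising process up to a time $T_1$. Pedrotti, Maas and Mondelli showed that $T_1$ can be chosen independently of the sampling accuracy if the reverse process is initialized by Langevin dynamics. We determine how small $T_1$ can be. Suppose that two independent data points satisfy $\E\exp(X\cdot X'/\omega)\le2$, and let $T_*=\frac12\log(1+\omega)$. For every $T_1>T_*$, a score with $L^2$ error $\eps$ gives an initialization error $O(\eps)$ in total variation and $\eps^{1-o(1)}$ in Wasserstein distance, with dimension-free constants. For $T_1\ge T_*+\log8$, the Wasserstein bias is $O(\eps)$ as well, however long the Langevin dynamics runs. For $T_1<T_*$, no sampler has a dimension-free guarantee. For subgaussian data in $\R^d$, the horizon needed under an $L^2$ loss drops from $\frac32\log d$ to the optimal $\frac14\log d$. The main tool is a log-Sobolev inequality for Gaussian convolutions that holds down to the sharp noise level.
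\end{abstract}

\section{Introduction}

Score-based generative models (SGMs) \cite{song} corrupt the data with noise for a time $T_1$, learn the scores $\nabla\log p_t$ of the corrupted laws, and use them to run the dynamics backwards. The backward run should start from $p_{T_1}$, which is unknown. Replacing it by a Gaussian creates an error that disappears only as $T_1\to\infty$, and a longer horizon means more scores to learn and more errors to propagate.

Pedrotti, Maas and Mondelli \cite{PMM} avoid this limit. They sample from $p_{T_1}$ by a Langevin dynamics driven by the learned score, and then run the reverse process. Their main theorem bounds the Wasserstein error for $T_1\ge\frac12\log(2+172\sg{X}^2/\delta+d/(2\delta))$, where $0<\delta<1$ and $\sg X$ is the subgaussian norm of the length of a data point. The bound involves an exponential moment of the score error at time $T_1$. To replace it by the $L^2$ error $\eps$, they take $T_1\ge\log(16d(\sg X+1)/\delta)$ and obtain a power of $\eps$ smaller than one. This leaves two questions: which horizon is necessary, and which accuracy can be reached at that horizon?

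\paragraph{Main contribution.}
We show that the horizon is governed by the \emph{overlap} $X\cdot X'$ of two independent samples. Its exponential scale $\omega$ is at most $\sg X^2$, and it can be much smaller: for isotropic subgaussian data, $\omega$ is of order $\sqrt d$, while $\sg X^2$ is of order $d$. Our main result (Theorem \ref{thm:main}) extends the Wasserstein bound of \cite{PMM} to all
\[
T_1>T_*=\tfrac12\log(1+\omega),
\]
and it uses only the $L^2$ loss. On a range of horizons that contains all those allowed in \cite{PMM}, the bound is linear in $\eps$, has explicit constants, and does not deteriorate with the Langevin running time.

The proof rests on a dimension-free log-Sobolev inequality for $p_{T_1}$, valid as soon as $T_1>T_*$ (Theorem \ref{thm:lsi}). The value $T_*$ is exact: below it, arbitrarily accurate scores on $(0,T_1]$ do not determine the target in high dimension, whichever algorithm is used (Theorem \ref{thm:lower}). Finally, for every $T_1>T_*$, a discrete Langevin stage reaches total variation error $O(\eps)$ in $O(\eps^{-2}\log\frac1\eps)$ steps, with no dependence on $d$ and no smoothness assumption (Theorem \ref{thm:disc}).

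\paragraph{Paper organization.}
Sections \ref{sec:related} and \ref{sec:prelim} cover earlier work and the setting. Section \ref{sec:main} states the continuous-time results and the lower bounds, and explains the arguments. Section \ref{sec:disc} treats the discrete scheme, and Section \ref{sec:concl} lists what remains open. Complete proofs are in the appendices.

\section{Related work}\label{sec:related}

The usual convergence bounds for SGMs start the reverse process from a Gaussian, so their horizon grows with the required accuracy \cite{KFL,CCL,BDDD,GCS}. Alternatives to the Gaussian start include a separately trained model for $p_{T_1}$ \cite{Fas}, and a Langevin initialization of flow ODEs \cite{Duan}. To our knowledge, \cite{PMM} gives the best available fixed-horizon guarantee for general norm-subgaussian data that uses nothing but the learned score. We keep its two-stage design and its estimate for the reverse process, which goes back to \cite{KFL}.

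Log-Sobolev inequalities for Gaussian convolutions of subgaussian laws were obtained by Wang and Wang \cite{WW} when the noise dominates the tails, and they can fail otherwise \cite{BJPR}. The dimension-free bound of Chen, Chewi and Niles-Weed \cite{CCN}, used in \cite{PMM}, needs a noise variance of order $\sg{X-X'}^2$ to give a bounded constant. Closest to our hypothesis is the work of Li and Zadik \cite{LZ}. They use the same overlap moment to prove entropy contraction for the Gaussian channel when the noise variance is a sufficiently large multiple of $\omega$, and they deduce log-Sobolev inequalities for log-concave measures. The scale $\sqrt d$ for subgaussian laws appears there too. Theorem \ref{thm:lsi} concerns the smoothed law, assumes no log-concavity, and reaches every variance above $\omega$. Its key input is a convexity theorem of W.-K.\ Chen \cite{WKC}; convexity of this kind was applied to R\'enyi divergences in \cite{FMP}.

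For Langevin dynamics with an inexact score, Yang and Wibisono \cite{YW} give time-uniform bounds whose bias is an exponential moment of the error. An $L^2$ bound suffices over limited times from a suitable start \cite{LLT,KLV}, and we borrow from these works the comparison with the stationary process. It does not suffice from a cold start or over unlimited times \cite{Cao}. Our lower bounds exploit the known insensitivity of scores to the weights of separated components \cite{WK,KHR}, together with the detection threshold of the spiked Wigner model \cite{CDF,PWBM}. Other lower bounds for diffusion sampling concern the number of queries \cite{XP} and the accumulation of score errors \cite{GMRR}.

\section{Preliminaries}\label{sec:prelim}

Let $p$ be the target law on $\R^d$, and let $X,X'\sim p$ be independent. The forward process is the Ornstein--Uhlenbeck (OU) process
\[
dX_t=-X_t\,dt+\sqrt2\,dB_t,\qquad X_0\sim p.
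\]
Its law $p_t$ is that of $e^{-t}X+\sigma_tZ$, where $\sigma_t^2=1-e^{-2t}$ and $Z$ is an independent standard Gaussian vector. We are given an estimator $s_\theta(t,\cdot)$ of the score for $0<t\le T_1$, with squared error
\[
b(t)=\E_{p_t}|\nabla\log p_t-s_\theta(t,\cdot)|^2 .
\]

\paragraph{Notation.}
We write $\gamma_t=\mathcal N(0,tI_d)$, $\gamma=\gamma_1$, and $\sg X=\inf\{K>0:\E e^{|X|^2/K^2}\le2\}$. The relative Fisher information is $\Fi_\pi(\nu)=\int|\nabla\log\frac{d\nu}{d\pi}|^2d\nu$, and the squared Hellinger distance is $H^2(\nu,\pi)=\int(\sqrt{d\nu}-\sqrt{d\pi})^2$. We set $\Ent_\pi(\phi)=\int\phi\log(\phi/\int\phi\,d\pi)\,d\pi$. The log-Sobolev constant $\cls(\pi)$ is the largest $\kappa$ such that
\[
\Ent_\pi(g^2)\le\frac2\kappa\int|\nabla g|^2d\pi
\]
for all bounded Lipschitz $g$, and hence for all $g\in H^1(\pi)$. Equivalently, $\KL\nu\pi\le\Fi_\pi(\nu)/(2\kappa)$ for all $\nu$.

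\section{Wasserstein-convergence in continuous time at the optimal horizon}\label{sec:main}

\paragraph{Description of the algorithm.}
Put $\sigma=\sigma_{T_1}$. We rescale the noise at time $T_1$ to unit variance, remove the Gaussian part of the score, and clip what is left:
\[
\hat u(y)=y+\sigma s_\theta(T_1,\sigma y),\qquad u(y)=\Pi_R(\hat u(y)).
\]
Here $\Pi_R$ is the projection onto the centered ball of radius $R$, specified in \eqref{eq:par}. The first stage is the inexact Langevin dynamics
\begin{equation}\label{eq:lang}
Z_0\sim\gamma,\qquad dZ_t=(-Z_t+u(Z_t))\,dt+\sqrt2\,dB_t,\qquad 0\le t\le T_2.
\end{equation}
The second stage is the deterministic reverse process
\begin{equation}\label{eq:rev}
Y_0=\sigma Z_{T_2},\qquad dY_t=(Y_t+s_\theta(T_1-t,Y_t))\,dt,\qquad 0\le t\le T_1-\tau,
\end{equation}
with early stopping time $\tau\in(0,T_1]$. The output law is $p_\theta=\law(Y_{T_1-\tau})$. Up to a time change, this is the algorithm of \cite{PMM} with two modifications. The Langevin stage starts from $\gamma_{\sigma^2}$ in the original coordinates, and a radial clipping replaces their coordinatewise truncation.

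\paragraph{Assumptions.}
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The estimator $s_\theta$ is continuous, and Lipschitz in $x$ uniformly for $t\in[\tau,T_1]$. We let $L_s(t)$ be the least number with $(s_\theta(t,x)-s_\theta(t,y))\cdot(x-y)\le L_s(t)|x-y|^2$ for all $x,y$.
\item\label{A2} For some $\omega>0$ and $M\ge2$, we have $\E\exp(X\cdot X'/\omega)\le M$.
\end{enumerate}
Condition \ref{A1} follows from the corresponding assumption of \cite{PMM}. Condition \ref{A2} holds for some $\omega$ exactly when $X$ is norm-subgaussian, so the gain lies in the size of $\omega$. By Lemma \ref{lem:ex}, with $M=2$ one can always take $\omega=\sg X^2$. One can also take $\omega=2K^2\sqrt{d/3}$ if $X$ is \emph{$K$-subgaussian}, meaning that $\E e^{z\cdot X}\le e^{K^2|z|^2/2}$ for all $z$.

For $T_1>T_*=\frac12\log(1+\omega)$ and an accuracy parameter $\eps>0$, set
\begin{equation}\label{eq:par}
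\lambda=\frac{e^{2T_1}-1}{\omega}>1,\qquad \beta=\frac{\lambda-1}2,\qquad R^2=\frac1\beta\max\Big\{0,\log\frac1{\beta\eps^2}\Big\}.
\end{equation}
Throughout, $C$ denotes a constant that depends only on $\lambda$ and $M$ and may change from line to line. In particular, it does not depend on $d$.

\paragraph{Performance of the algorithm.}

\begin{theorem}\label{thm:main}
Assume \ref{A1}--\ref{A2}, $T_1>T_*$ and $b(T_1)\le\eps^2$. Let $I_\tau(t)=\exp(t-\tau+\int_\tau^tL_s(r)\,dr)$. Then
\begin{equation}\label{eq:main}
W_2(p,p_\theta)\le\sqrt{2\tau d+\tau^2\E|X|^2}+\int_\tau^{T_1}\sqrt{b(t)}\,I_\tau(t)\,dt+I_\tau(T_1)\,\mathsf E,
\end{equation}
where the initialization error $\mathsf E=W_2(p_{T_1},\law(Y_0))$ satisfies the following bounds.
\begin{enumerate}[(i)]
\item If $\eps\le1/e$ and $T_2\ge C\log(1/\eps)$, then
\[
\mathsf E\le C\,T_2\,\eps\,\exp\big(C\sqrt{\log(1/\eps)}\big).
\]
\item If $M=2$, $0<\delta\le1$ and $T_1\ge\frac12\log(1+64\omega/\delta)$, then for every $T_2\ge0$,
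\[
\mathsf E\le\frac{\sqrt\delta}6\exp\Big(-\frac{T_2}{4(1+\delta)}\Big)+7\eps .
\]
\end{enumerate}
\end{theorem}

The first two terms of \eqref{eq:main} are those of \cite[Thm.~4.1]{PMM}, where a restriction on $\tau$ bounds the first by $\sqrt{3\tau d}$. In place of $\mathsf E$, that theorem has
\[
\sqrt{\tfrac2{1-\delta}\big(\delta e^{-(1-\delta)T_2/2}+2\epsilon_{\rm MGF}\big)},\qquad
\epsilon_{\rm MGF}=\log\E_{p_{T_1}}\exp\Big(\tfrac{|\nabla\log p_{T_1}-s_\theta(T_1,\cdot)|^2}{1-\delta}\Big).
\]
Part (ii) with $\omega=\sg X^2$ covers every horizon allowed there. With $\eps^2=b(T_1)$, our bound on $\mathsf E$ is at most four times theirs, because $\epsilon_{\rm MGF}\ge b(T_1)$. In the other direction, $\epsilon_{\rm MGF}$ can be infinite while $b(T_1)$ is arbitrarily small.

Consider now $O(1)$-subgaussian data with $\E|X|^2$ of order $d$. Up to additive constants, \cite{PMM} needs $T_1\ge\frac12\log d$ under the exponential loss, and $T_1\ge\frac32\log d$ under the $L^2$ loss. In the latter case the bias is of order $\eps^{1/(1+36\delta^2/(1-\delta))}$. Part (ii) gives a bias of $7\eps$ at $T_1=\frac14\log d+O(1)$.

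With $\delta=1$, part (ii) applies whenever $T_1\ge T_*+\log8$. Part (i) covers the remaining horizons, and gives $\mathsf E\le\eps^{1-o(1)}$ for $T_2$ of order $\log(1/\eps)$. Both parts rely on the next inequality.

\begin{theorem}\label{thm:lsi}
Let $\mu$ be a probability measure on $\R^d$ with $\iint e^{\lambda x\cdot x'}\mu(dx)\mu(dx')\le M$, where $\lambda>1$ and $M\ge2$. Then
\[
\cls(\mu*\gamma)\ge M^{-c(\lambda)},
\]
where $c(\lambda)<\infty$ depends only on $\lambda$. If $M=2$ and $\lambda\ge21$, then $\cls(\mu*\gamma)\ge(1+63/\lambda)^{-1}$.
\end{theorem}

We turn to optimality. Call two laws $p,p'$ \emph{$(T_1,\eps)$-indistinguishable} if $\Fi_{p'_t}(p_t)\le\eps^2$ for all $0<t\le T_1$. The estimator $s_\theta(t,\cdot)=\nabla\log p'_t$ then has $b(t)\le\eps^2$ for both targets. A sampler that sees only $s_\theta$ has the same output law in both cases, so it misses one target by at least half the distance between them.

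\begin{theorem}\label{thm:lower}
\begin{enumerate}[(i)]
\item Let $\omega>0$ and $0<T_1<\frac12\log(1+\omega)$. There is $c>0$ such that, for every $\eps>0$, there are a dimension $d$ and compactly supported $(T_1,\eps)$-indistinguishable laws $p,p'$ on $\R^d$ that satisfy \ref{A2} with $M=2$ and
\[
\TV(p_t,p'_t)\ge c,\qquad W_2(p_t,p'_t)\ge1\qquad\text{for all }0\le t\le T_1.
\]
\item Let $0<\eps<1$, and suppose that $A:=12\sqrt{\log(2d/\eps)}\le\sqrt d$ and $T_1\le\frac12\log(1+\sqrt d/A)$. There are $1$-subgaussian $(T_1,\eps)$-indistinguishable laws $p,p'$ on $[-1,1]^d$ with $\TV(p_t,p'_t)\ge\frac16$ and $W_2(p_t,p'_t)\ge\frac12$ for all $0\le t\le T_1$.
\end{enumerate}
\end{theorem}

By part (i), no method has a dimension-free initialization error, or final error, that vanishes with $\eps$ when $T_1<T_*$. Together with Pinsker's inequality, part (i) also shows that the conclusion of Theorem \ref{thm:lsi} fails for every $\lambda<1$. By part (ii), subgaussian data require $T_1\ge\frac14\log d-\frac14\log\log d-O(1)$, even if the score error is polynomially small in $d$. These are worst-case statements: a particular target, such as a Gaussian, may need less.

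\subsection{Proof ideas}

\paragraph{The log-Sobolev inequality.}
Let $\pi=\mu*\gamma$ and $f=d\pi/d\gamma$. The overlap controls $\int f^2d\gamma$. Since $\log f$ is convex, Chen's theorem turns this into sharp bounds on $\int f^\alpha d\gamma$ for $\alpha\in[1,2]$ and for $\alpha\le0$. We apply them to \emph{every conditioning} of $\mu$ on a set. This shows that the operator $Kg(x)=\E g(x+Z)$ maps $L^r(\gamma)$ to weak $L^{\lambda(r-1)}(\mu)$. For large $r$, this is a gain of integrability precisely when $\lambda>1$. The gain yields a defective log-Sobolev inequality, and the negative moments of $f$ remove the defect.

\paragraph{The inexact Langevin dynamics.}
The negative moments also say that $\gamma$ is a warm start for $\pi$, which leads to part (i) of Theorem \ref{thm:main}. For part (ii), let $\zeta$ be the drift error and $g^2$ the density of $Z_t$ with respect to $\pi$. The entropy dissipation contains the error term $\|\zeta g\|_{L^2(\pi)}$. We split $g$ into its mean and a centered part. The mean contributes the $L^2$ error. The centered part is absorbed by the Fisher information once an exponential moment of $|\zeta|^2$ is \emph{bounded}. That moment need not be small, and the clipping supplies the bound.

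\paragraph{The lower bounds.}
We mix a point mass with a second law that can still be told apart from it at time $T_1$, and then change the weights. For a random rank-one matrix, the overlap moment stays bounded up to the very noise level at which the top eigenvalue detects the signal. This is why the two bounds meet at $T_*$.

\section{Convergence of a discretized scheme in total variation distance}\label{sec:disc}

In total variation no clipping is needed. We integrate the linear part of the drift exactly:
\begin{equation}\label{eq:disc}
Z_0\sim\gamma,\qquad Z_{k+1}=e^{-h}Z_k+(1-e^{-h})\hat u(Z_k)+\sqrt{1-e^{-2h}}\,\xi_k,
\end{equation}
where the $\xi_k\sim\gamma$ are independent. Let $q_0=\law(\sigma Z_{N_2})$.

\begin{theorem}\label{thm:disc}
Assume \ref{A2} and $T_1>T_*$. Let $s_\theta(T_1,\cdot)$ be measurable, with $b(T_1)\le\eps^2$ and $0<\eps\le1/e$. Set $\kappa=M^{-c(\lambda)}$, $h=1/\lceil\eps^{-2}\rceil$ and $N_2=2\lceil\kappa^{-1}\log(1/\eps)\rceil/h$. Then
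\[
\TV(p_{T_1},q_0)\le C\eps.
\]
Hence $\TV(p_\tau,q_0S)\le\TV(p_\tau,p_{T_1}S)+C\eps$ for every Markov kernel $S$ used as the second stage. In particular, if \ref{A1} holds and $S$ runs the reverse SDE $dY_t=(Y_t+2s_\theta(T_1-t,Y_t))\,dt+\sqrt2\,dB_t$ until time $T_1-\tau$, then
\begin{equation}\label{eq:tv}
\TV(p_\tau,q_0S)\le\Big(\frac12\int_\tau^{T_1}b(t)\,dt\Big)^{1/2}+C\eps .
\end{equation}
\end{theorem}

Any existing bound on $\TV(p_\tau,p_{T_1}S)$ for a discretized reverse process can be inserted here. Theorems \ref{thm:lower} and \ref{thm:disc} together give a phase transition. If $b(t)\le\eps^2$ on $(0,T_1]$, the best worst-case total variation error for $p_\tau$, over all dimensions and all laws satisfying \ref{A2}, is $O(\eps)$ when $T_1>T_*$ and stays bounded away from zero when $T_1<T_*$.

\subsection{Comparison with previous results}

In \cite[Thm.~5.1]{PMM}, the Langevin stage contributes an error of order
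\[
\Big(\Big(\frac{L_1L_2}{N_2+1}\Big)^2+\frac{dL_2^2}{N_2+1}+\tilde\epsilon_{\rm MGF}\Big)^{1/2}.
\]
Here $L_1$ and $L_2$ are Lipschitz constants of the true and estimated scores, and $\tilde\epsilon_{\rm MGF}$ is again an exponential loss. Besides shortening the horizon, Theorem \ref{thm:disc} changes this in two ways.
\begin{enumerate}
\item The error is linear in the $L^2$ error of the unmodified estimator. A direct use of Girsanov's theorem would lose a factor $\sqrt{\log(1/\eps)}$.
\item The number of steps is $O(\eps^{-2}\log\frac1\eps)$, compared with at least $dL_2^2\eps^{-2}$ in the bound above. The dimension and both Lipschitz constants disappear, at the cost of one logarithm.
\end{enumerate}

\section{Concluding remarks}\label{sec:concl}

For data with overlap scale $\omega$, scores on a time interval slightly longer than $\frac12\log(1+\omega)$ suffice for sampling, and in the worst case no shorter interval does. We have not treated the endpoint $T_1=T_*$, and the constant $c(\lambda)$ from our proof diverges as $\lambda\downarrow1$. We do not know whether a Langevin-type scheme can remove the subpolynomial factor in Theorem \ref{thm:main}(i). Finally, the factor $I_\tau$ in \eqref{eq:main} is inherited from \cite{KFL,PMM}, and we have not improved it. It is absent from \eqref{eq:tv}.

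\appendix

\section{Auxiliary lemmas}

\subsection*{Standard facts}
We use the following classical results; see \cite{BGL}.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} For a probability measure $\nu$ and $\phi\ge0$, we have $\int\phi\psi\,d\nu\le\Ent_\nu(\phi)+\int\phi\,d\nu\cdot\log\int e^\psi d\nu$.
\item\label{F2} (Rothaus) For every $c\in\R$, $\Ent_\nu(g^2)\le\Ent_\nu((g-c)^2)+2\int(g-c)^2d\nu$.
\item\label{F3} If $\cls(\pi)\ge\kappa$, then $\mathrm{Var}_\pi(g)\le\kappa^{-1}\int|\nabla g|^2d\pi$ and $W_2^2(\nu,\pi)\le2\kappa^{-1}\KL\nu\pi$. The Langevin semigroup of $\pi$ contracts variance and relative entropy by a factor $e^{-2\kappa t}$. The quantity $1/\cls$ is subadditive under convolution.
\item\label{F4} We have $\cls(\gamma_t)=1/t$ and $\int|g-\int g\,d\gamma|\,d\gamma\le2\int|\nabla g|\,d\gamma$. If $\varphi$ is $1$-Lipschitz, then $\gamma(\varphi\ge\int\varphi\,d\gamma+t)\le e^{-t^2/2}$ for $t\ge0$.
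\end{enumerate}

\subsection*{Overlap estimates}

\begin{lemma}\label{lem:ex}
Condition \ref{A2} holds with $M=2$ and $\omega=\sg X^2$. If $\E e^{z\cdot X}\le e^{z\cdot\Sigma z/2}$ for all $z$, it also holds with $M=2$ and $\omega=\frac2{\sqrt3}\|\Sigma\|_F$.
\end{lemma}
\begin{proof}
Since $2X\cdot X'\le|X|^2+|X'|^2$, we have $\E e^{X\cdot X'/\omega}\le(\E e^{|X|^2/(2\omega)})^2\le\E e^{|X|^2/\omega}$. This proves the first claim. For the second, take an independent $G\sim\mathcal N(0,\Sigma)$ and use the hypothesis twice:
\[
\E e^{X\cdot X'/\omega}\le\E e^{X\cdot\Sigma X/(2\omega^2)}=\E e^{X\cdot G/\omega}\le\E e^{G\cdot\Sigma G/(2\omega^2)}=\det(I-\Sigma^2/\omega^2)^{-1/2}.
\]
The determinant is at least $1-\|\Sigma\|_F^2/\omega^2=1/4$.
\end{proof}

For a probability measure $\rho$, the density of $\rho*\gamma$ with respect to $\gamma$ is
\[
f_\rho(y)=\int e^{y\cdot x-|x|^2/2}\rho(dx),\qquad\text{and}\qquad
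D_\rho:=\log\int f_\rho^2\,d\gamma=\log\iint e^{x\cdot x'}\rho(dx)\rho(dx').
\]
If $D_\rho<\infty$, Cauchy--Schwarz gives $\int e^{|y|^2/8}f_\rho\,d\gamma<\infty$. Thus \ref{A2} implies that $X$ is norm-subgaussian.

\begin{theorem}[{\cite[Thm.~1]{WKC}}]\label{thm:chen}
Let $F\colon\R^d\to\R$ be convex, with $\int e^{\alpha F}d\gamma<\infty$ for all $\alpha>0$. Then $\Phi(\alpha)=\alpha^{-1}\log\int e^{\alpha F}d\gamma$, with $\Phi(0)=\int F\,d\gamma$, is convex on $\R$.
\end{theorem}

\begin{lemma}\label{lem:mom}
If $D_\rho<\infty$, then $\int f_\rho^\alpha\,d\gamma\le\exp(\alpha(\alpha-1)D_\rho/2)$ for $\alpha\in[1,2]$ and for $\alpha\le0$. Moreover, $\KL\gamma{\rho*\gamma}\le D_\rho/2$.
\end{lemma}
\begin{proof}
If $\rho$ has compact support, then $F=\log f_\rho$ is convex and Lipschitz, and $\Phi(1)=0$, $\Phi(2)=D_\rho/2$. By Theorem \ref{thm:chen}, $\Phi(\alpha)\le(\alpha-1)D_\rho/2$ on $[1,2]$, and the reverse inequality holds for $\alpha\le1$. Multiplying by $\alpha$ gives the first claim. For general $\rho$, condition on balls of growing radius. Then $f_\rho$ and $D_\rho$ are the limits of the conditioned quantities, and Fatou's lemma applies. Finally, Jensen's inequality gives $a\int\log(1/f_\rho)\,d\gamma\le a(a+1)D_\rho/2$ for $a>0$. Divide by $a$ and let $a\downarrow0$.
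\end{proof}

From now on, $\mu$ satisfies the hypothesis of Theorem \ref{thm:lsi}, $\beta=(\lambda-1)/2$, and
\[
\pi=\mu*\gamma,\qquad f=f_\mu,\qquad v=\nabla\log f,\qquad D=D_\mu\le\lambda^{-1}\log M .
\]
The last bound is Jensen's inequality. The function $\log f$ is smooth, convex and at most $|y|^2/2$, so $v$ has at most linear growth.

\begin{lemma}\label{lem:v}
We have $\int f^2e^{2\beta|v|^2}d\gamma\le M$, $\ \int e^{\beta|v|^2}d\pi\le\sqrt M$, and $\int\|\nabla v\|_F^2\,d\pi\le C$.
\end{lemma}
\begin{proof}
Let $\langle\cdot\rangle_y$ denote the average over independent $x,x'$ with law $f(y)^{-1}e^{y\cdot x-|x|^2/2}\mu(dx)$. For $\psi\ge0$, Gaussian integration gives
\begin{equation}\label{eq:replica}
\int\langle\psi(x\cdot x')\rangle_y\,f(y)^2\gamma(dy)=\iint\psi(x\cdot x')e^{x\cdot x'}\mu(dx)\mu(dx').
\end{equation}
Since $v(y)=\langle x\rangle_y$, we have $|v(y)|^2=\langle x\cdot x'\rangle_y$. Jensen's inequality and \eqref{eq:replica} with $\psi(z)=e^{2\beta z}$ prove the first bound. The second follows by Cauchy--Schwarz.

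Next, $\nabla v(y)$ is the covariance matrix of $x$. Thus $0\preceq\nabla v(y)\preceq\langle xx^\top\rangle_y$, and so $\|\nabla v(y)\|_F^2\le\langle(x\cdot x')^2\rangle_y$. By Cauchy--Schwarz, Jensen and \eqref{eq:replica},
\[
\Big(\int\|\nabla v\|_F^2\,d\pi\Big)^2\le\iint(x\cdot x')^4e^{x\cdot x'}\mu(dx)\mu(dx').
\]
It remains to note that $z^4e^z\le C(1+e^{\lambda z})$ on $\R$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We use Theorem \ref{thm:lsi}, which is proved independently in Appendix \ref{app:lsi}. Let $\mu$ be the law of $X/\sqrt{e^{2T_1}-1}$. By \ref{A2}, it satisfies the hypothesis of that theorem with $\lambda$ as in \eqref{eq:par}, and $\pi=\law(X_{T_1}/\sigma)$. Since $v(y)=y+\sigma\nabla\log p_{T_1}(\sigma y)$, we have $\|\hat u-v\|_{L^2(\pi)}\le\sigma\eps\le\eps$. Write $\nu_t=\law(Z_t)$ for the process \eqref{eq:lang}. If $\cls(\pi)\ge\kappa$, then \ref{F3} gives
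\begin{equation}\label{eq:T2}
\mathsf E^2=\sigma^2W_2^2(\nu_{T_2},\pi)\le\frac2\kappa\KL{\nu_{T_2}}\pi .
\end{equation}

\subsection*{The reverse process}
Inequality \eqref{eq:main} is the content of \cite[Prop.~4.3, Lem.~4.4]{PMM}. We include a short argument. Let $(U_0,Y_0)$ be an optimal coupling of $p_{T_1}$ and $\law(Y_0)$, and solve $\dot U_t=U_t+\nabla\log p_{T_1-t}(U_t)$. The marginals $p_{T_1-t}$ solve the continuity equation of this smooth field, so $U_t\sim p_{T_1-t}$ for $t\le T_1-\tau$ \cite[Prop.~8.1.8]{AGS}. For almost every $t$,
\[
\tfrac d{dt}|U_t-Y_t|\le(1+L_s(T_1-t))|U_t-Y_t|+|\nabla\log p_{T_1-t}(U_t)-s_\theta(T_1-t,U_t)|.
\]
Gr\"onwall's and Minkowski's inequalities bound $W_2(p_\tau,p_\theta)$ by the last two terms of \eqref{eq:main}. The first term comes from $W_2^2(p,p_\tau)\le\E|(1-e^{-\tau})X-\sigma_\tau Z|^2\le\tau^2\E|X|^2+2\tau d$.

\subsection*{The effect of clipping}

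\begin{lemma}\label{lem:clip}
The error $\zeta=u-v$ satisfies $\|\zeta\|_{L^2(\pi)}\le(1+M^{1/4}e^{-1/2})\eps$. If $M=2$, then $\|\zeta\|_{L^2(\pi)}^2\le3\eps^2$ and $\log\int e^{\beta|\zeta|^2/4}d\pi\le1$.
\end{lemma}
\begin{proof}
Since $\Pi_R$ is $1$-Lipschitz, $|\zeta|\le|\hat u-v|+(|v|-R)_+$. Moreover,
\[
(|v|-R)_+^2\le(|v|^2-R^2)_+\le\frac{e^{\beta(|v|^2-R^2)}}{e\beta}\le\frac{\eps^2}e\,e^{\beta|v|^2}.
\]
Lemma \ref{lem:v} gives the $L^2$ bounds. For the last claim, we check that
\[
e^{\beta|\zeta|^2/4}\le e^{\beta|v|^2}+\frac{|\zeta|^2}{4\eps^2}.
\]
Where $|\zeta|\ge2R$, this holds because $|v|\ge|\zeta|-R\ge|\zeta|/2$. Where $|\zeta|<2R$, we have $R>0$, so $e^{\beta R^2}=1/(\beta\eps^2)$, and it follows from $e^z\le1+ze^z$. For $M=2$, the integral is therefore at most $\sqrt2+3/4<e$.
\end{proof}

\subsection*{Proof of part (ii)}
Here $\lambda\ge64/\delta$, so $\beta\ge31$, and Theorem \ref{thm:lsi} allows $\kappa=1/(1+\delta)\ge1/2$. The function $t\mapsto\KL{\nu_t}\pi$ is absolutely continuous, and
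\begin{equation}\label{eq:diss}
\frac d{dt}\KL{\nu_t}\pi=-\Fi_\pi(\nu_t)+\int\zeta\cdot\nabla\log\frac{d\nu_t}{d\pi}\,d\nu_t\qquad\text{for a.e. }t.
\end{equation}
This is the usual dissipation identity, also used in \cite{YW}, and it is justified as follows. Since $u$ is bounded and Lipschitz, $k_t=d\nu_t/d\gamma$ is the variational solution, in $L^2_{\rm loc}([0,\infty);H^1(\gamma))$, of
\[
\frac d{dt}\int k_t\psi\,d\gamma=\int(k_tu-\nabla k_t)\cdot\nabla\psi\,d\gamma,\qquad k_0=1.
\]
Test with $\log(k_t+\eta)-\log f\in H^1(\gamma)$, integrate in time, and let $\eta\downarrow0$. The term $|\nabla k_t|^2/(k_t+\eta)$ converges monotonically, and the other terms are dominated.

Fix $t$ with $\Fi:=\Fi_\pi(\nu_t)<\infty$. Put $g=\sqrt{d\nu_t/d\pi}$ and $m=\int g\,d\pi\le1$, so that $\Fi=4\int|\nabla g|^2d\pi$. By \ref{F1}, Lemma \ref{lem:clip}, and the log-Sobolev and Poincar\'e inequalities,
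\[
\int|\zeta|^2(g-m)^2d\pi\le\frac4\beta\Big(\Ent_\pi((g-m)^2)+\mathrm{Var}_\pi(g)\Big)\le\frac{3\Fi}{\beta\kappa}\le\frac\Fi4 .
\]
Hence $\|\zeta g\|_{L^2(\pi)}\le\sqrt3\,\eps+\sqrt\Fi/2$. By Cauchy--Schwarz, the right side of \eqref{eq:diss} is at most
\[
-\Fi+\sqrt\Fi\,\|\zeta g\|_{L^2(\pi)}\le-\frac\Fi2+\eps\sqrt{3\Fi}\le-\frac\Fi4+3\eps^2\le-\frac\kappa2\KL{\nu_t}\pi+3\eps^2 .
\]
Lemma \ref{lem:mom} gives $\KL\gamma\pi\le(\log2)/(2\lambda)\le\delta/144$. Therefore
\[
\KL{\nu_{T_2}}\pi\le\frac\delta{144}e^{-\kappa T_2/2}+12\eps^2 .
\]
By \eqref{eq:T2}, $\mathsf E^2\le\frac\delta{36}e^{-\kappa T_2/2}+48\eps^2$, which proves (ii).\qed

\subsection*{Proof of part (i)}
Let $\kappa=M^{-c(\lambda)}\le1$ and $\ell=\log(1/\eps)\ge1$. Let $P_t$ be the semigroup of the exact dynamics $dV_t=(-V_t+v(V_t))\,dt+\sqrt2\,dB_t$. This process does not explode and is reversible for $\pi$. The next lemma also covers the discrete scheme, for use in Appendix \ref{app:disc}.

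\begin{lemma}\label{lem:hell}
Let $Q_t$ be the transition kernel of \eqref{eq:lang} over time $t$, or that of $t/h\in\mathbb N$ steps of \eqref{eq:disc} with $h\le\eps^2$. Then
\begin{align}
\int H^2(P_t(y,\cdot),Q_t(y,\cdot))\,\pi(dy)&\le Ct\eps^2,\label{eq:h1}\\
H^2(\gamma Q_t,\pi)&\le Ct\eps^2e^{C\sqrt\ell}\qquad\text{if }t\ge\ell/\kappa.\label{eq:h2}
\end{align}
\end{lemma}
\begin{proof}
Put $\Lambda(y)=H^2(P_t(y,\cdot),Q_t(y,\cdot))\le2$. The squared Hellinger distance is at most the relative entropy. In the continuous case, Girsanov's theorem therefore gives
\[
\Lambda(y)\le\frac14\,\E_y\int_0^t|v(V_r)-u(V_r)|^2dr,
\]
and \eqref{eq:h1} follows from stationarity and Lemma \ref{lem:clip}.

The scheme \eqref{eq:disc} solves the same SDE with $u$ replaced by $\hat u$ and frozen at the last grid point $\underline r=h\lfloor r/h\rfloor$. So the same bound holds with $\hat u(V_{\underline r})$ in place of $u(V_r)$. In stationarity, the spectral theorem and Lemma \ref{lem:v} give
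\[
\E|v(V_r)-v(V_{\underline r})|^2=2\sum_{i=1}^d\int v_i\,(v_i-P_{r-\underline r}v_i)\,d\pi\le2h\int\|\nabla v\|_F^2\,d\pi\le C\eps^2 .
\]
Together with $\|\hat u-v\|_{L^2(\pi)}\le\eps$, this proves \eqref{eq:h1} in the discrete case.

Now let $W=e^{(2+D)\sqrt\ell}$. Markov's inequality and Lemma \ref{lem:mom} with $\alpha=-\sqrt\ell$ give
\[
\gamma(f<1/W)\le W^{-\sqrt\ell}e^{(\ell+\sqrt\ell)D/2}\le e^{-2\ell}=\eps^2 .
\]
By joint convexity, $H^2(\gamma Q_t,\gamma P_t)\le\int\Lambda\,d\gamma\le W\int\Lambda\,d\pi+2\eps^2$. Also, $H^2(\gamma P_t,\pi)\le e^{-2\kappa t}\KL\gamma\pi\le C\eps^2$. The triangle inequality for $H$ proves \eqref{eq:h2}.
\end{proof}

We pass from Hellinger distance to entropy by truncation, as in \cite{WS}. Let $g^2=d\nu_{T_2}/d\pi$, so that $\KL{\nu_{T_2}}\pi=\int\chi(g)\,d\pi$ with $\chi(z)=z^2\log z^2-z^2+1$. Fix $A\ge1$. We have $\chi(1)=\chi'(1)=0$ and $\chi''(z)=4+4\log z$, so $\chi(z)\le(2+\log A)(z-1)^2$ for $z^2\le A$. For $z^2>A$, we have $\chi(z)\le4z^{5/2}\le4A^{-1/4}z^3$. Thus
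\[
\KL{\nu_{T_2}}\pi\le(2+\log A)H^2(\nu_{T_2},\pi)+4A^{-1/4}\int g^3d\pi .
\]
Since $|u|\le R$, Girsanov's formula relative to the stationary OU process shows that $k=d\nu_{T_2}/d\gamma$ satisfies $\int k^2d\gamma\le e^{R^2T_2/2}$. By H\"older's inequality and Lemma \ref{lem:mom},
\[
\int g^3d\pi=\int k^{3/2}f^{-1/2}d\gamma\le\Big(\int k^2d\gamma\Big)^{3/4}\Big(\int f^{-2}d\gamma\Big)^{1/4}\le Ce^{R^2T_2}.
\]
Let $T_2\ge\ell/\kappa$ and choose $\log A=4R^2T_2+8\ell$, which is at most $CT_2\ell$. By \eqref{eq:h2}, $\KL{\nu_{T_2}}\pi\le CT_2^2\eps^2e^{C\sqrt\ell}$. Now \eqref{eq:T2} proves (i).\qed

\section{Proof of Theorem \ref{thm:lsi}}\label{app:lsi}

Set $r=2+4/(\lambda-1)$, so that $\lambda(r-1)\ge r+3$. Put $q=r+2$ and $N=(r+1)(r+2)$. Let $Kg(x)=\int g(x+z)\gamma(dz)$ and $\En(g)=\int|\nabla g|^2d\pi$.

\paragraph{Step 1: a gain of integrability.}
We claim that for $g\ge0$,
\begin{equation}\label{eq:hyper}
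\|Kg\|_{L^{r+2}(\mu)}\le2M\|g\|_{L^{r+1}(\pi)}.
\end{equation}
First suppose that $\|g\|_{L^r(\gamma)}=1$. Let $t>0$ be such that $S=\{Kg>t\}$ has positive $\mu$-measure, and put $\rho=\mu(\cdot\mid S)$. By Jensen's inequality, $D_\rho\le\lambda^{-1}\log(M/\mu(S)^2)$. Use H\"older's inequality and Lemma \ref{lem:mom} with $\alpha=r/(r-1)\in(1,2]$:
\[
t\le\int Kg\,d\rho=\int gf_\rho\,d\gamma\le\|f_\rho\|_{L^\alpha(\gamma)}\le\exp\Big(\frac{D_\rho}{2(r-1)}\Big)\le\Big(\frac{\sqrt M}{\mu(S)}\Big)^{\frac1{\lambda(r-1)}}.
\]
Hence $\mu(Kg>t)\le\sqrt M\,t^{-\lambda(r-1)}\le\sqrt M\,t^{-q-1}$ for $t\ge1$. Integrating this tail gives $\int(Kg)^qd\mu\le1+q\sqrt M$. By homogeneity, $\|Kg\|_{L^q(\mu)}\le2\sqrt M\|g\|_{L^r(\gamma)}$ for all $g\ge0$. Finally, by H\"older's inequality and Lemma \ref{lem:mom} with $\alpha=-r$,
\[
\|g\|_{L^r(\gamma)}\le\|g\|_{L^{r+1}(\pi)}\Big(\int f^{-r}d\gamma\Big)^{\frac1{r(r+1)}}\le e^{D/2}\|g\|_{L^{r+1}(\pi)}\le\sqrt M\|g\|_{L^{r+1}(\pi)}.
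\]
This proves \eqref{eq:hyper}.

\paragraph{Step 2: a defective log-Sobolev inequality.}
Let $\phi$ be Lipschitz, bounded, and bounded away from zero, with $\int\phi\,d\pi=1$. Apply \ref{F1} to the joint law of $(x,y)=(x,x+z)$, where $x\sim\mu$ and $z\sim\gamma$ are independent. We use the density $\phi(y)$ and the function
\[
\psi(x,y)=\Big(1-\frac1q\Big)\log K\phi(x)+\frac1{r+1}\log\phi(y).
\]
By H\"older's inequality and \eqref{eq:hyper},
\[
\E e^\psi=\int(K\phi)^{1-1/q}\,K(\phi^{1/(r+1)})\,d\mu\le\|K(\phi^{1/(r+1)})\|_{L^q(\mu)}\le2M .
\]
Therefore
\[
\Big(1-\frac1q\Big)\Ent_\mu(K\phi)+\frac1{r+1}\Ent_\pi(\phi)\le\Ent_\pi(\phi)+\log(2M).
\]
The chain rule gives $\Ent_\mu(K\phi)=\Ent_\pi(\phi)-J$, where $J=\int\Ent_\gamma(\phi(x+\cdot))\,\mu(dx)$. By the Gaussian log-Sobolev inequality, $0\le J\le2\En(\sqrt\phi)$. Since $\frac1{r+1}-\frac1q=\frac1N$, we obtain $\Ent_\pi(\phi)\le N(J+\log(2M))$. By homogeneity and approximation, every bounded Lipschitz $g$ satisfies
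\begin{equation}\label{eq:def}
\Ent_\pi(g^2)\le2N\En(g)+B\int g^2d\pi,\qquad B=N\log(2M).
\end{equation}

\paragraph{Step 3: removing the defect.}
We combine \eqref{eq:def} with a weak form of the Poincar\'e inequality, in the spirit of \cite{Aida}. Let $g$ be bounded, Lipschitz and nonconstant, and let $c=\int g\,d\gamma$. Both $\int f^2d\gamma$ and $\int f^{-1}d\gamma$ are at most $e^D\le M$. By \ref{F4} and Cauchy--Schwarz, $\int|g-c|\,d\gamma\le2\sqrt{M\En(g)}$. Thus
\[
\pi(|g-c|>t)^2\le M\,\gamma(|g-c|>t)\le2M^{3/2}\sqrt{\En(g)}/t .
\]
Take $t=2M^{3/2}e^{2B+2}\sqrt{\En(g)}$. Then $w=(|g-c|-t)_+$ vanishes outside a set of $\pi$-measure at most $e^{-B-1}$. By Jensen's inequality, $\Ent_\pi(w^2)\ge(B+1)\int w^2d\pi$. So \eqref{eq:def} gives $\int w^2d\pi\le2N\En(w)\le2N\En(g)$, and
\[
\int(g-c)^2d\pi\le2t^2+2\int w^2d\pi\le\big(8M^3e^{4B+4}+4N\big)\En(g).
\]
By \ref{F2} and \eqref{eq:def},
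\[
\Ent_\pi(g^2)\le\Big(2N+(B+2)\big(8M^3e^{4B+4}+4N\big)\Big)\En(g).
\]
Since $M\ge2$ and $N$ depends only on $\lambda$, the constant is at most $2M^{c(\lambda)}$. This proves the first claim.

\paragraph{Step 4: explicit constants.}
Here we use a perturbation argument of the type in \cite{AS}. Let $M=2$, and first let $\lambda=21$. Then $\beta=10$ and $D\le(\log2)/21$. Cauchy--Schwarz and Lemmas \ref{lem:mom} and \ref{lem:v} give
\[
\log\int e^{10|v|^2}d\gamma\le\frac12\log2+\frac12\log\int f^{-2}d\gamma\le\frac{\log2+3D}2\le\frac12,\qquad
\log\int f^{-10}d\gamma\le55D\le2 .
\]
Given a bounded Lipschitz $g$, choose $c$ so that $G=(g-c)\sqrt f\in H^1(\gamma)$ has $\gamma$-mean zero, and put $\Gamma=\int|\nabla G|^2d\gamma$. Then $\int G^2d\gamma\le\Gamma$ and $\Ent_\gamma(G^2)\le2\Gamma$. By \ref{F1},
\[
\int G^2|v|^2d\gamma\le\frac{2+1/2}{10}\,\Gamma=\frac\Gamma4,\qquad\int G^2\log\frac1f\,d\gamma\le\frac{2+2}{10}\,\Gamma=\frac{2\Gamma}5 .
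\]
Since $\nabla G=\sqrt f\,\nabla g+Gv/2$, the first bound gives $\sqrt\Gamma\le\sqrt{\En(g)}+\sqrt\Gamma/4$, that is, $\Gamma\le\frac{16}9\En(g)$. By \ref{F2},
\[
\Ent_\pi(g^2)\le\Ent_\gamma(G^2)+\int G^2\log\frac1f\,d\gamma+2\int G^2d\gamma\le\frac{22}5\Gamma\le8\En(g).
\]
Thus $1/\cls(\pi)\le4$ when $\lambda=21$.

For $\lambda>21$, put $a=21/\lambda$ and apply this bound to the image of $\mu$ under $x\mapsto x/\sqrt a$. After rescaling, $1/\cls(\mu*\gamma_a)\le4a$. Convolving with $\gamma_{1-a}$ gives $1/\cls(\pi)\le4a+1-a=1+63/\lambda$.\qed

\section{Proof of Theorem \ref{thm:lower}}

Put $a_t=(e^{2t}-1)^{-1/2}$ and $a=a_{T_1}$. Then $X_t/\sigma_t$ has the law of $a_tX+Z$, and $\sigma_t^{-2}=1+a_t^2$.

\begin{lemma}\label{lem:two}
Let $\rho$ be supported in the centered ball of radius $r$. Suppose that $\varphi$ is convex and $1$-Lipschitz, and that $\E\varphi(ax+Z)-\E\varphi(Z)\ge\Delta\ge4$ for all $x$ in the support of $\rho$. For $0<w\le\frac12$ and $w'=w/2$, let $p=(1-w)\delta_0+w\rho$ and $p'=(1-w')\delta_0+w'\rho$. Then
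\[
\sup_{0<t\le T_1}\Fi_{p'_t}(p_t)\le2r^2a^2(1+a^2)e^{-\Delta^2/8}.
\]
Moreover, $\TV(p_t,p'_t)\ge w/3$ and $W_2(p_t,p'_t)\ge w\sigma_{T_1}\Delta/2$ for $0\le t\le T_1$.
\end{lemma}
\begin{proof}
Fix $0<t\le T_1$ and let $z=a_t^2/a^2\ge1$. The function $c\mapsto\E\varphi(cx+Z)-\E\varphi(Z)$ is convex and vanishes at $0$, so its value at $a_t$ is at least $\sqrt z\Delta$. Let $f_t$ be the density of $a_tx+Z$, with $x\sim\rho$, relative to $\gamma$. Split the space according to whether $\varphi$ exceeds $\E\varphi(Z)+\sqrt z\Delta/2$. Gaussian concentration then gives
\begin{equation}\label{eq:sep}
\int\min(1,f_t)\,d\gamma\le2e^{-z\Delta^2/8}.
\end{equation}

After rescaling by $\sigma_t$, the laws $p_t$ and $p'_t$ have $\gamma$-densities $F=1-w+wf_t$ and $F'=1-w'+w'f_t$. We have
\[
\nabla\log\frac F{F'}=\Big(\frac{wf_t}F-\frac{w'f_t}{F'}\Big)\nabla\log f_t=\frac{w'f_t}{FF'}\,\nabla\log f_t .
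\]
The scalar factor lies in $[0,1]$, and $|\nabla\log f_t|\le a_tr$. Also, $w'f_t/F'\le\min(1,f_t)$. Therefore
\[
\Fi_{p'_t}(p_t)\le(1+a_t^2)a_t^2r^2\int\frac{w'f_t}{F'}\,d\gamma\le2r^2a^2(1+a^2)\,z^2e^{-z\Delta^2/8}.
\]
Since $\Delta\ge4$, the right side is largest at $z=1$. This proves the first claim.

At time $T_1$, \eqref{eq:sep} gives $\TV(p_{T_1},p'_{T_1})\ge w'(1-2e^{-2})\ge w/3$. The $1$-Lipschitz test function $\sigma_{T_1}\varphi(\cdot/\sigma_{T_1})$ gives $W_2(p_{T_1},p'_{T_1})\ge w'\sigma_{T_1}\Delta$. Both distances are nonincreasing along the OU flow, so the bounds hold at earlier times too.
\end{proof}

\begin{proof}[Proof of part (i)]
Now $\lambda=(e^{2T_1}-1)/\omega<1$. Fix $\eta\in(\lambda,1)$ and put $\vartheta=\sqrt{\eta/\lambda}>1$. Identify $\R^d$, for $d=n(n+1)/2$, with the symmetric $n\times n$ matrices under the Frobenius inner product. Let $\rho$ be the law of $r\,\xi\xi^\top$, where $r=\sqrt{\eta\omega n/2}$ and $\xi$ is uniform on $\{\pm n^{-1/2}\}^n$.

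For an independent copy $\xi'$, the variable $S=\sqrt n\,\xi\cdot\xi'$ is $1$-subgaussian. With an independent $G\sim\mathcal N(0,1)$,
\[
\iint e^{x\cdot x'/\omega}\rho(dx)\rho(dx')=\E e^{\eta S^2/2}=\E e^{\sqrt\eta\,SG}\le\E e^{\eta G^2/2}=(1-\eta)^{-1/2}.
\]
Take $w=\frac12(1-\eta)^{1/4}$. The overlap moments of $p$ and $p'$ are then at most $1+w^2(1-\eta)^{-1/2}\le2$, so \ref{A2} holds.

Let $\varphi$ be the largest eigenvalue, which is convex and $1$-Lipschitz. The matrix $W_n=Z/\sqrt{n/2}$ is a GOE matrix with off-diagonal variance $1/n$, and $ar=\vartheta\sqrt{n/2}$. We use the following known limits \cite{CDF}: for unit vectors $\xi$ and $\vartheta>1$,
\[
\varphi(W_n)\to2,\qquad\varphi(\vartheta\xi\xi^\top+W_n)\to\vartheta+1/\vartheta\qquad\text{in probability}.
\]
By Gaussian concentration, the expectations have the same limits. By orthogonal invariance, they do not depend on $\xi$. So Lemma \ref{lem:two} applies for large $n$ with $\Delta=\frac12(\vartheta+1/\vartheta-2)\sqrt{n/2}$. As $n\to\infty$, the bound on the Fisher information tends to zero and the bound on $W_2$ tends to infinity. We can take $c=w/3$.
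\end{proof}

\begin{proof}[Proof of part (ii)]
It suffices to treat the largest allowed $T_1$, for which $a^2=A/\sqrt d\le1$ and $\sigma_{T_1}^2\ge\frac12$. The hypothesis $A\le\sqrt d$ forces $d\ge2$, and hence $A\ge12$. Let $\rho$ be uniform on $\{\pm1\}^d$, $w=\frac12$ and $\varphi(y)=|y|$. Both mixtures are $1$-subgaussian. By the Gaussian Poincar\'e inequality, $\mathrm{Var}|ax+Z|\le1$. So for $x\in\{\pm1\}^d$,
\[
\E|ax+Z|-\E|Z|\ge\sqrt{d+A\sqrt d-1}-\sqrt d\ge\frac{A-1}{1+\sqrt2}\ge\frac A3 .
\]
Apply Lemma \ref{lem:two} with $\Delta=A/3\ge4$ and $r^2=d$. The Fisher information is at most $4de^{-A^2/72}=\eps^2/d$, and the stated distance bounds follow.
\end{proof}

\section{Proof of Theorem \ref{thm:disc}}\label{app:disc}

We keep $\pi$, $P_t$ and $\ell$ from Appendix \ref{app:main}. Let $n=\lceil\ell/\kappa\rceil$ and $P=P_1$. Let $Q$ be the kernel of $1/h$ steps of \eqref{eq:disc}, and now write $\nu_j=\gamma Q^j$. We must show that $\TV(\nu_{2n},\pi)\le C\eps$. Put $H_y=H(P(y,\cdot),Q(y,\cdot))$. Lemma \ref{lem:hell} gives
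\[
\int H_y^2\,\pi(dy)\le C\eps^2,\qquad H^2(\nu_j,\pi)\le\eta:=Cn\eps^2e^{C\sqrt\ell}\quad\text{for }n\le j\le2n.
\]
For probability measures $\nu,\nu'$ and $|\psi|\le1$, the triangle inequality in $L^2$ gives $\|\psi\|_{L^2(\nu)}\le\|\psi\|_{L^2(\nu')}+H(\nu,\nu')$. This has two consequences:
\begin{align}
\nu_j(|\psi|)&\le2\pi(|\psi|)+2\eta\qquad\text{for }n\le j\le2n,\label{eq:c1}\\
|(Q-P)\psi(y)|&\le H_y\big(\sqrt{Q\psi^2(y)}+\sqrt{P\psi^2(y)}\big)\le2H_y\sqrt{P\psi^2(y)}+H_y^2 .\label{eq:c2}
\end{align}
For \eqref{eq:c1}, apply it to $|\psi|^{1/2}$. The first inequality in \eqref{eq:c2} is Cauchy--Schwarz.

Fix a measurable $\phi$ with values in $[0,1]$, and put $\psi_j=P^{2n-j}\phi-\pi(\phi)$. Then $|\psi_j|\le1$ and $|(Q-P)\psi_j|\le1$. By \ref{F3}, $\|\psi_j\|_{L^2(\pi)}\le e^{-\kappa(2n-j)}$. Telescoping gives
\[
\nu_{2n}(\phi)-\pi(\phi)=\nu_n(\psi_n)+\sum_{j=n}^{2n-1}\nu_j\big((Q-P)\psi_{j+1}\big).
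\]
By \eqref{eq:c1}, the first term is at most $2\eps+2\eta$ in absolute value. By \eqref{eq:c2}, Cauchy--Schwarz and $\pi P=\pi$,
\[
\pi\big(|(Q-P)\psi_{j+1}|\big)\le C\eps\,e^{-\kappa(2n-j-1)}+C\eps^2 .
\]
Use \eqref{eq:c1} again and sum the geometric series:
\[
|\nu_{2n}(\phi)-\pi(\phi)|\le C\eps+Cn(\eps^2+\eta)\le C\eps\big(1+\ell^2e^{C\sqrt\ell-\ell}\big)\le C\eps .
\]
Rescaling by $\sigma$ gives $\TV(p_{T_1},q_0)\le C\eps$.

The bound for a general kernel $S$ follows from the triangle and data-processing inequalities. Finally, the reverse SDE with the exact score, started from $p_{T_1}$, has marginals $p_{T_1-t}$. Girsanov's theorem, as in \cite{CCL}, then gives $\KL{p_\tau}{p_{T_1}S}\le\int_\tau^{T_1}b(t)\,dt$, and Pinsker's inequality yields \eqref{eq:tv}.\qed

\end{document}
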